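# On the Fastest Acceptance Rule for Repeated Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated paraphrasing can be modeled as a Gibbs sampler that resamples one sentence at a time and passes each proposal through a symmetric acceptance rule. Rejections can only shrink the spectral gap, so accepting everything appears to be fastest. We ask which rule is fastest for the draft at hand. Suppose that changing one of the $n$ sentences changes the target probability by a factor of at most $e^\theta$. We show that if $e^\theta<4$, then for every target and every draft, some fixed symmetric rule reaches any fixed total-variation accuracy in $O(n)$ attempted rewrites. This order is optimal, and no mixing assumption is needed. In contrast, accepting every proposal takes order $n\log n$ rewrites for the uniform target and can take exponentially many for any $\theta>0$. The constant $4$ is sharp. With two phrasings per sentence, there are instances on which every rule needs nearly $n^2$ rewrites at $e^\theta=4$, and exponentially many above it.

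## 1 Introduction

A detector of machine-generated text can succeed only while the machine and human distributions are far apart in total variation (Sadasivan et al., 2023). Ponde et al. (2026) study how quickly repeated paraphrasing closes this distance. Their process resamples one sentence from a tempered language-model distribution and accepts the proposal according to a symmetric rule. Every such rule has the same stationary distribution. They prove that lowering acceptance probabilities cannot increase the spectral gap, and they treat rejections as a cost.

The gap, however, concerns the worst starting text, and a rewriter knows which text it starts from. This raises a design question. Can a rule chosen for a given draft reach the target sooner by rejecting some rewrites? How much time can it save, and for which targets?

We answer this in the same model, in terms of two of its parameters: the inverse temperature $\beta$ and the largest score change $B$ caused by one rewrite. Ponde et al. bound $B$ in order to control calibration error. The product $\beta B$ turns out to decide whether linear-time rewriting is always possible. The paper makes three contributions.

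- If $\beta B<\log4$, every score and every draft admit a rule that converges in $\Theta(n)$ rewrites. For additive scores this holds at every temperature (Theorem 1).
- The conclusion fails at $\beta B=\log4$, and it fails exponentially above that value (Theorem 2).
- We give a method for turning a family of one-way editing paths into a time-independent reversible chain, with no added states (Propositions 1 and 2).

## 2 Related Work

**Repeated Paraphrasing.** Zhang et al. (2024) remove watermarks with a random walk that is assumed to mix. Ponde et al. (2026) bound the rewriting error through the spectral gap, and by $ne^{-k/n}$ after $k$ rewrites when the score is additive.

**Rejection and Censoring.** Peskun (1973) shows that rejecting more moves cannot improve asymptotic variance. Peres and Winkler (2013) and Fill and Kahn (2013) give monotone settings in which censoring cannot speed up convergence. Holroyd (2011) gives non-monotone examples where it can. Chen and Peres (2026) show that censoring the hypercube walk to a dense increasing set leaves its mixing time of order $n\log n$.

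**Fastest Mixing.** Boyd et al. (2004) and Olesker-Taylor and Zanetti (2021) optimize transition probabilities for worst-case convergence. Apers et al. (2017) reach the target in diameter time using an enlarged state space, at the price of not keeping the target invariant. Hayes and Sinclair (2007) prove an $\Omega(n\log n)$ worst-case bound for single-site dynamics with bounded-degree interactions. They also construct particular unbounded-degree systems that mix in $O(n)$ steps. Here the target and proposal are given, and only rejections are available.

**Faster Convergence from Weaker Edges.** Ding and Peres (2013) and Hermon and Kozma (2020) construct graphs whose mixing times change order under bounded changes of edge weights. Two works are closest to ours. Benjamini (2021) builds rooted graphs whose mixing time from the root changes exponentially under a quasi-isometry. Wang and Lu (2026) use the same control as we do, edge conductances at fixed equilibrium, and show numerically that static or scheduled barriers speed up small networks from a given start. That rejection can help is therefore known. We know of no earlier guarantee of optimal order over a whole class of targets, or of a threshold for it.

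**Tools.** We use the stopping rules of Lovász and Winkler (1995), the soft-covering argument of Wyner (1975), and the Chebyshev bound of Carne (1985). Driving a reversible process through a computation by a free-energy gradient is the idea of Bennett's (1982) Brownian computer.

## 3 Setup

### 3.1 Texts and scores

A text has $n$ sentences, each with $q\ge2$ admissible phrasings. We identify the set of texts with $\mathcal A=\mathbb Z_q^n$. The *weight* $|y|$ is the number of nonzero entries of $y$. Two texts are neighbors in the paraphrase graph if $|y-z|=1$.

Let $L:\mathcal A\to\mathbb R$ be a score that differs by at most $B$ between neighbors. For $\beta\ge0$, the target is
$$\pi(y)=\pi_\beta(y)\propto e^{\beta L(y)}.$$

Call a positive measure *$\Lambda$-smooth* if its values at neighbors differ by a factor of at most $e^\Lambda$. Marginals, conditionals, sums and products of $\Lambda$-smooth measures are $\Lambda$-smooth.

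Fix $\theta>0$ with $\beta B\le\theta$. Then $\pi$ is $\theta$-smooth, so for any set $S$ of positions and any $i\notin S$,
$$\frac{e^{-\theta}}q\le\pi(y_i\mid y_S)\le e^{-a},\qquad a=\log\bigl(1+(q-1)e^{-\theta}\bigr).\tag{3.1}$$
Throughout, $C$ and $c$ denote positive constants that depend only on $q$ and $\theta$ and may change between occurrences.

### 3.2 Acceptance rules

The proposal kernel $K$ picks a uniform position $i$ and resamples it from $\pi(\cdot\mid y_{-i})$. An *acceptance rule* is a symmetric function $O:\mathcal A\times\mathcal A\to[0,1]$. The rewriting kernel is
$$T[O](y,z)=O(y,z)K(y,z)\qquad(z\ne y),$$
with the remaining probability on $y$. Rejected proposals count as steps.

The kernel $T[O]$ is reversible for $\pi$. It is also positive semidefinite, because $K$ is an average of orthogonal projections and $T[O]-K=\mathrm{Id}-T[1-O]$.

For a draft $y_0$, the error after $k$ attempted rewrites is
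$$\varepsilon_k(y_0,O)=\operatorname{TV}\bigl(T[O]^k(y_0,\cdot),\pi\bigr).$$
It is nonincreasing in $k$.

## 4 Convergence Under the Fastest Rule

### 4.1 Linear-time convergence

**Theorem 1 (Linear-time rewriting).** *Suppose that $\theta<\log4$, or that $L$ is a sum of single-sentence scores. For every draft $y_0$ there is an everywhere positive acceptance rule $O$ such that*
$$\varepsilon_k(y_0,O)\le C\sqrt{n/k}+Ce^{-cn}\qquad\text{for all }k\ge1.$$
*Conversely, every rule has $\varepsilon_k(y_0,O)\ge1-e^{-cn}$ for $k\le cn$.*

Appendix A.1 derives the theorem from the two propositions of Section 5.

For any fixed $\epsilon$ and large $n$, accuracy $\epsilon$ therefore costs $O(n/\epsilon^2)$ rewrites. The score may couple all sentences, and the spectral gap may be exponentially small.

The theorem also improves on the simplest case. For $q=2$ and uniform $\pi$, accepting everything takes $(\frac12+o(1))n\log n$ steps (Levin and Peres, 2017, Chapter 18). The rule in Theorem 1 converges while a constant fraction of the sentences have never been selected.

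### 4.2 Can the threshold be raised?

A score with two wells shows both the size of the gain and the point at which it ends.

**Theorem 2 (Sharpness).** *Let $q=2$, let $n$ be even, and let $L(y)=B\,\bigl||y|-n/2\bigr|$ with $\theta=\beta B>0$. Let $k\ge1$.*

*(a) Accepting every proposal gives*
$$\varepsilon_k(0,1)\ge\tfrac12-(k+1)\cosh(\theta/2)^{-n}.$$
*Every other rule satisfies the same bound from at least one draft.*

*(b) If $\theta=\log4$, every rule has $\varepsilon_k(0,O)\ge\frac12-2ke^{-n^2/(8k)}$.*

*(c) If $\theta>\log4$, every rule has $\varepsilon_k(0,O)\ge\frac12-k(4e^{-\theta})^{n/2}$. The same bound holds for any sequence of one-sentence kernels that preserve $\pi$, reversible or not.*

Appendix A.2 contains the proof.

For this score and $\theta<\log4$, rejections reduce the time from exponential to linear. At $\log4$ every rule needs $\Omega(n^2/\log n)$ steps, and above it every rule needs exponentially many. Part (a) also shows that the rule in Theorem 1 must be allowed to depend on the draft.

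### 4.3 Combining the rule with calibration

Suppose, as in the shared-parameter model of Ponde et al., that human writing has law $P_H=\pi_{\beta_H}$ with $\beta_H\in[\beta_-,\beta_+]$. Let $\sigma^2$ be the supremum of $\operatorname{Var}_{\pi_\beta}(L)$ on this interval. Their Lemma 1 states that $\operatorname{TV}(\pi_\beta,\pi_{\beta'})\le\sigma|\beta-\beta'|/2$ on the interval. Theorem 1 and convexity of total variation then give the following.

**Corollary 1 (Convergence to human writing).** *Assume $\beta_+B\le\theta<\log4$, and fix an estimate $\widehat\beta\in[\beta_-,\beta_+]$. Draw a draft from any machine distribution and rewrite it $k$ times, using its rule for $\pi_{\widehat\beta}$. The output law $Q_k$ satisfies*
$$\operatorname{TV}(Q_k,P_H)\le C\sqrt{n/k}+Ce^{-cn}+\frac\sigma2|\widehat\beta-\beta_H|.$$

Unlike the finite-sample bound of Ponde et al., this one involves neither a spectral gap nor a minimum stationary mass.

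## 5 Constructing the Rule

### 5.1 From editing paths to acceptance probabilities

A reversible chain carries net flow from texts where its density relative to $\pi$ is high to texts where it is low. We therefore design paths along which a density-like potential falls at every step.

A *funnel* consists of a set $V\ni y_0$, a potential $g:V\to(0,\infty)$, and a random finite path in the paraphrase graph. The path starts at $y_0$, and its last vertex is its only vertex outside $V$. It need not be Markov. Write $\nu$ for the law of the last vertex and $J(y,z)$ for the probability that the path steps from $y$ to $z$. The funnel has *constant $C_0$* if:

- **(F1)** $g(z)\le(1-1/C_0)g(y)$ whenever $y,z\in V$ and $J(y,z)>0$;
- **(F2)** $J(y,z)\le C_0\pi(y)g(y)/n$ for all $y\in V$ and all $z$;
- **(F3)** $\sum_{y\in V}\pi(y)g(y)\le C_0n$;
- **(F4)** $\pi(V)\max_z\nu(z)/\pi(z)\le C_0$.

A *release with error $\zeta$* is a rule $O'$ that vanishes on every edge meeting $V$ and satisfies $\operatorname{TV}(\nu T[O']^n,\pi)\le\zeta$.

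**Proposition 1 (Funnels give fast rules).** *Given a funnel with constant $C_0$ and a release with error $\zeta$, there is a rule $O$ with*
$$\varepsilon_k(y_0,O)\le C'\sqrt{n/k}+2\zeta\qquad\text{for all }k\ge1,$$
*where $C'$ depends only on $C_0,q,\theta$.*

Appendix B contains the proof.

### 5.2 Existence of funnels

**Proposition 2 (Existence).** *Under either hypothesis of Theorem 1, and for $n\ge C$, every draft has a funnel with constant $C$ and a release with error $Ce^{-cn}$.*

The proof occupies Appendices C and D. In outline, it has three parts.

First, a sample from $\pi$ is written block by block. Unwritten blocks are held either near the draft or uniformly random. For $q=2$, holding them at the draft makes the log-density at least $\log(1+e^{-\theta})$ per unwritten sentence. Randomizing them makes it typically at most $\log\cosh(\theta/2)$ per unwritten sentence. Now
$$\cosh(\theta/2)<1+e^{-\theta}\quad\Longleftrightarrow\quad\theta<\log4.\tag{5.1}$$
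Below the threshold, the number of randomized blocks can thus be adjusted to keep the log-density close to a decreasing function.

Second, a small *register* of sentences holds a codeword plus sparse noise. Adding and removing noise absorbs the remaining fluctuations. The noise weights also record the time, so a rule with no memory can read it from the text.

Third, the path ends near a random code, and $n$ further steps erase the trace of the code. This avoids waiting for the last few sentences one by one.

## 6 Discussion and Limitations

From a known draft, the spectral gap does not determine how fast rewriting can be. Below $\log4$, a bound on one-sentence score changes alone gives the optimal linear order.

Theorem 1 is an existence result. Its rule uses the entire target distribution, its constants are large, and we do not claim that it can be evaluated efficiently. The dependence on accuracy is polynomial, and the guarantee has an exponentially small floor. The threshold is sharp for $q=2$, and hence for a statement covering all $q$; we have not determined it for each $q\ge3$. We also leave open whether, for the uniform target, a single rule can beat order $n\log n$ from all drafts at once.

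## A Proofs for Section 4

### A.1 Proof of Theorem 1

For bounded $n$ the upper bound is trivial after enlarging $C$. Otherwise Propositions 1 and 2 give a rule $O$ satisfying it.

To make the rule positive, put $k_*=\lceil ne^{2cn}\rceil$ and replace $O$ by $\max\{O,e^{-cn}/k_*\}$. This changes the law at each time $k\le k_*$ by at most $e^{-cn}$. For $k>k_*$, monotonicity gives $\varepsilon_k\le\varepsilon_{k_*}\le Ce^{-cn}$.

For the converse, let $Y\sim\pi$. By (3.1), $|Y-y_0|$ stochastically dominates a $\mathrm{Binomial}(n,1-e^{-a})$ variable. After $k$ steps the chain is within distance $k$ of $y_0$, so Hoeffding's inequality gives the claim. ∎

### A.2 Proof of Theorem 2

Let $S=\{y:|y|=n/2\}$, and let $\tau$ be its hitting time. Each of $\{|y|\ge n/2\}$ and $\{|y|\le n/2\}$ has mass at least $1/2$. Hence
$$\varepsilon_k(y,O)\ge\tfrac12-\mathbb P_y(\tau\le k).$$
The normalizing constant of $\pi$ is at least $\sum_ye^{\theta(|y|-n/2)}=(2\cosh(\theta/2))^n$. Since $|S|\le2^n$,
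$$\pi(S)\le\cosh(\theta/2)^{-n},\qquad\frac{\pi(S)}{\pi(0)}\le(4e^{-\theta})^{n/2}.$$

(a) Stationarity gives $\mathbb P_\pi(\tau\le k)\le(k+1)\pi(S)$, so some draft satisfies this bound. When $O\equiv1$, the weight is a birth-and-death chain symmetric about $n/2$. From $0$ it passes through every intermediate weight before reaching $n/2$. Thus $0$ minimizes $\mathbb P_y(\tau\le k)$.

(b) Write $T=T[O]$. Carne's identity is $T^j=\mathbb E\,p_{|\Sigma_j|}(T)$, where $\Sigma_j$ is simple random walk on $\mathbb Z$ and $p_i$ is the Chebyshev polynomial of degree $i$. We have $\|p_i(T)\|\le1$ on $L^2(\pi)$, and $\langle1_0,p_i(T)1_S\rangle_\pi=0$ for $i<n/2$. Therefore
$$T^j(0,S)\le2\sqrt{\pi(S)/\pi(0)}\,e^{-n^2/(8j)}\le2e^{-n^2/(8j)}.$$
Sum over $1\le j\le k$.

(c) The initial law is at most $\pi/\pi(0)$, and kernels preserving $\pi$ preserve this inequality. Hence $\mathbb P_0(\tau\le k)\le k\pi(S)/\pi(0)$. ∎

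## B Technical Results for Funnels

### B.1 From a potential to a fixed time

The next lemma passes from a stopping rule to a deterministic time for a single starting state. Peres and Sousi (2015) treat the worst-case analogue.

**Lemma 1.** *Let $T$ be reversible for $\pi$ and positive semidefinite. Suppose $G\ge0$ and a probability measure $\nu'$ satisfy*
$$\pi(y)(G-TG)(y)=\delta_{y_0}(y)-\nu'(y)\qquad\text{for all }y.$$
*With $S=\sum_y\pi(y)G(y)$, we have*
$$\operatorname{TV}(T^k(y_0,\cdot),\pi)\le3\sqrt{S/k}+2\operatorname{TV}(\nu',\pi).$$

*Proof.* The measure $\gamma=\pi G$ satisfies $\gamma+\nu'=\delta_{y_0}+\gamma T$. Run the chain $Z$ from $y_0$. Whenever it is at $y$, take another step with probability $\kappa(y)=\gamma(y)/(\gamma(y)+\nu'(y))$, where $0/0=0$, and otherwise stop. Call the stopping time $\tau$.

The expected visit counts form the least nonnegative solution of $N=\delta_{y_0}+(\kappa N)T$. Since $\gamma+\nu'$ is a solution, $N\le\gamma+\nu'$. Thus $\mathbb E\tau=\sum\kappa N\le S$. The law of $Z_\tau$ is $(1-\kappa)N\le\nu'$, so it equals $\nu'$.

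Let $s=\lfloor\sqrt{Sk}\rfloor$. We may assume $s\le k/2$, as the claim is otherwise trivial. For an indicator function $h$, put
$$\Phi=\max_{0\le j\le s}|T^{k-j}h-T^kh|\in[0,1].$$
The spectrum of $T$ lies in $[0,1]$, where $x^i(1-x)\le1/(i+1)$. Telescoping gives
$$\|\Phi\|_{L^2(\pi)}\le\sum_{j=1}^s\|T^{k-j}(\mathrm{Id}-T)h\|_{L^2(\pi)}\le\frac{2s}k.$$

Write $\zeta=\operatorname{TV}(\nu',\pi)$. By the strong Markov property,
$$|\mathbb Eh(Z_k)-\nu'(T^kh)|\le\mathbb P(\tau>s)+\nu'(\Phi)\le\frac S{s+1}+\frac{2s}k+\zeta.$$
Finally, $|\nu'(T^kh)-\pi(h)|\le\zeta$. ∎

### B.2 Proof of Proposition 1

Let $G_0=n\max\nu/\pi$, and define
$$G=C_0^2qe^\theta g+G_0\ \text{ on }V,\qquad G=\frac1\pi\sum_{j=0}^{n-1}\nu T[O']^j\ \text{ off }V.$$
Since $T[O']$ preserves $\pi$, we have $G\le G_0$ off $V$. By (F1), every step with $J(y,z)>0$ therefore satisfies
$$G(y)-G(z)\ge C_0qe^\theta g(y).$$
In particular, paths are self-avoiding and no edge is used in both directions. On each used edge set
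$$O(y,z)=O(z,y)=\frac{J(y,z)}{\pi(y)K(y,z)\,(G(y)-G(z))}.$$
This is at most $1$, by (F2) and $K(y,z)\ge e^{-\theta}/(qn)$. Elsewhere set $O=O'$.

The quantity $\pi(y)(G-T[O]G)(y)$ equals $\sum_z\pi(y)T[O](y,z)(G(y)-G(z))$. The used edges contribute the net outflow of $J$, which is $\delta_{y_0}-\nu$. The edges outside $V$ contribute the telescoping sum $\nu-\nu T[O']^n$. So Lemma 1 applies with $\nu'=\nu T[O']^n$. By (F3) and (F4),
$$\sum_y\pi(y)G(y)\le(C_0^3qe^\theta+C_0+1)n.\qquad∎$$

## C Technical Results for the Construction

Translate the state space so that $y_0=0$, and take $n$ sufficiently large.

### C.1 Stacks, envelopes and sweeps

A block of $\ell$ positions has $s(\ell,k)=\binom\ell k(q-1)^k$ strings of weight $k$. These form the *sphere* of radius $k$. The number of strings of weight at most $x\ell$, for $0<x\le1$, is at most $e^{h(x)\ell}$, where $h(x)=x\log(eq/x)$.

A *stack* on the block is a random sequence $e_0=0,e_1,e_2,\ldots$. Each term is obtained from the previous one by putting a uniform nonzero symbol in a uniform zero position. Thus $e_k$ is uniform on its sphere. A *push* moves from $e_k$ to $e_{k+1}$, and a *pop* moves back. For $k+1\le x\ell$,
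$$\frac{s(\ell,k+1)}{s(\ell,k)}=\frac{(\ell-k)(q-1)}{k+1}\ge\frac{1-x}x.\tag{C.1}$$

**Lemma 2 (Smooth envelope).** *Let $\lambda$ be a positive measure on a product of $d$ spheres, with block sizes $\ell_i$ and radii $k_i\in[\gamma\ell_i,\ell_i/2]$. Suppose $\lambda(x)\le e^{\vartheta|x-x'|}\lambda(x')$ on this product. Then $\lambda$ extends to a $\Lambda$-smooth measure on all strings, where $\Lambda=2\vartheta+\log(2q/\gamma)$. Its total mass grows by a factor of at most $3^d$.*

*Proof.* The function $\bar\lambda(x)=\max_{x'}\lambda(x')e^{-\Lambda|x-x'|}$ is a $\Lambda$-smooth extension. Suppose $x$ has block weights $k_i'$. Its distance from the product of spheres is $j=\sum_i|k_i'-k_i|$. For any nearest point $x''$, the triangle inequality gives
$$\bar\lambda(x)\le e^{-(\Lambda-2\vartheta)j}\lambda(x'')=(\gamma/2q)^j\lambda(x'').$$

If $x$ is uniform with these weights and $x''$ is a uniform nearest point, then $x''$ is uniform on the product of spheres, by symmetry. There are at most $(q/\gamma)^j$ times as many choices of $x$ as points in that product. These weights therefore contribute at most $2^{-j}$ times the mass of $\lambda$. Sum over $(k_i')$. ∎

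Suppose each position of a text is read from a coordinate of a longer random vector. A *sweep* of a block reassigns its positions to new coordinates, one at a time, in an independent uniform order. All old and new coordinates are distinct. One reassignment is a *switch*; it may leave the text unchanged.

**Lemma 3 (Sweeps).** *Let the vector have a $\Lambda$-smooth measure, and let $\lambda_t$ be the measure of the text after $t$ switches in a block of size $\ell$. Then $\lambda_t$ is $\Lambda$-smooth and $|\log(\lambda_{t+1}/\lambda_t)|\le2\Lambda$. The event that the text is $x$ after $t$ switches and the next switch is at position $i$ has measure at most $e^{4\Lambda}\lambda_t(x)/\ell$.*

*Proof.* Let $\lambda_S$ be the measure when the set $S$ has been switched. It is a marginal, so it is $\Lambda$-smooth. The measures $\lambda_S$ and $\lambda_{S\cup\{i\}}$ have the same marginal off $i$. Their conditional probabilities at $i$ lie in $[e^{-\Lambda}/q,e^\Lambda/q]$, so their ratio lies in $[e^{-2\Lambda},e^{2\Lambda}]$. Averaging proves the first two claims.

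The last measure is $1/\ell$ times the average of $\lambda_S(x)$ over $t$-sets avoiding $i$. A uniform such set can be coupled with an unrestricted uniform $t$-set so that they differ by at most one exchange. This costs a factor of at most $e^{4\Lambda}$. ∎

### C.2 Constants and random sources

If $\theta<\log4$, set $b=\log\cosh(\theta/2)$ for $q=2$ and $b=\theta^2/8$ for $q\ge3$. Then $b<a$. For $q=2$ this is (5.1), and for $q\ge3$ we have $b<1/4<\log(3/2)<a$. Also $\theta(1-1/q)<\log q$ for every $q\ge2$. In the additive case, set $b=0$.

Put $c_0=-\log\bigl(e^{-a}+(1-e^{-a})e^{-1}\bigr)>0$. Choose $\delta>0$ with
$$\log\frac{1-\delta}\delta\ge3\theta+1,\qquad3h(2\delta)\le\frac{c_0}4,\tag{C.2}$$
and put $\Lambda_0=2\theta+\log(8q/\delta)$. Next choose $\eta>0$ with
$$\log\frac{1-\eta}\eta\ge3\Lambda_0+2\theta+2,\qquad2\eta\le1-e^{-a},\qquad2h(\eta)\le a-b.\tag{C.3}$$
Outside the additive case, also require
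$$2h(\eta)+\theta(1-1/q+\eta)\le\log q.\tag{C.4}$$
Finally, define
$$\Lambda_1=\max\{\theta,\log(4q/\eta)\},\qquad\alpha=\frac\eta{20q},\qquad M=\Bigl\lceil\frac{600\Lambda_1}{\alpha\delta}\Bigr\rceil,$$
$$m=\lfloor\alpha n\rfloor,\qquad r=2\lfloor\delta m/2\rfloor,\qquad\xi=4\Lambda_1n/M.$$
These choices give $9\xi\le r/8$.

The *register* $R=R_0\cup R_1\cup R_2$ consists of three blocks of $m$ positions. Split the remaining positions, the *body* $I$, into nearly equal blocks $I_1,\ldots,I_M$. Each has size between $n/(2M)$ and $n/M$.

Under a probability measure $\mathbb P$, take independently a text $Y\sim\pi$, a uniform string $U$ on $I$, and a stack on each $I_j$. These stacks are the *fuel*. They are pushed, one block after another, to weights $\lfloor\eta|I_j|\rfloor$. Let $F_f$ be the body after $f$ pushes, $\upsilon_f$ its law, and $F$ the final body. All stacks and sweep orders introduced below are independent of these variables and of each other.

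Let $\sigma_j$ be the envelope of the law of $F_{I_j}$ from Lemma 2, normalized to mass one. It is $\Lambda_1$-smooth, and
$$\log\sigma_j(F_{I_j})\ge-h(\eta)|I_j|-\log3\ge-2h(\eta)|I_j|.\tag{C.5}$$
Let $\bar{\mathbb P}$ be the measure under which $F\sim\bigotimes_j\sigma_j$ instead. Then $\mathbb P\le3^M\bar{\mathbb P}$ on events that involve the fuel only through $F$.

### C.3 A route with decreasing density

For $0\le j\le l\le M$, the pair $(j,l)$ denotes the body that reads blocks $1,\ldots,j$ from $Y$, blocks $j+1,\ldots,l$ from $U$, and the rest from $F$. A *route* is a sequence of distinct pairs from $(0,0)$ to $(M,M)$ in which each move changes the source of one block.

Performing the moves of a fixed route by sweeps gives bodies $X_0=F,X_1,\ldots,X_N=Y_I$, with $n/2\le N\le Cn$. Let $\mu_t$ be the $\bar{\mathbb P}$-law of $(X_t,Y_R)$, and put
$$D_t=\log\frac{\mu_t(X_t,Y_R)}{\pi(X_t,Y_R)}.$$
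Then $\mu_N=\pi$ and $D_N=0$. Lemma 3 gives $|D_{t+1}-D_t|\le4\Lambda_1$, so $D_t$ varies by at most $\xi$ within a sweep.

A *plan* is a route together with a deterministic sequence $\psi_0,\ldots,\psi_N$.

**Lemma 4 (Plans).** *There is a list of at most $C$ plans, each with $c\le\psi_t-\psi_{t+1}\le C$, and an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-Ce^{-cn}$, such that on $\mathcal G$:*

*(i) $Y$ and $U$ have weight at least $\eta|I_j|$ in every block $I_j$;*

*(ii) some plan on the list satisfies $|D_t-\psi_t|\le r/8$ for all $t$.*

*Proof.* Property (i) holds with the stated probability by (3.1), (C.3) and Hoeffding's inequality.

Write $n_j=\sum_{i>j}|I_i|$. At the pair $(j,l)$, with body $X$, the value of $D_t$ is
$$D(j,l)=-\sum_{j<i\le l}|I_i|\log q+\sum_{i>l}\log\sigma_i(F_{I_i})-\log\pi(X_{>j}\mid Y_R,Y_{\le j}),$$
where the subscripts $>j$ and $\le j$ refer to blocks. We first find a route on which
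$$D_{t'}\le D_t+5\xi\qquad\text{whenever }t\le t'.\tag{C.6}$$

In the additive case take $(0,0),(1,1),\ldots,(M,M)$. Here $\pi$ is a product measure, so (3.1) and (C.5) give
$$D(j,j)-D(j+1,j+1)\ge(a-2h(\eta))|I_{j+1}|\ge0.$$
This implies (C.6).

For $\theta<\log4$ we use three estimates. First, (3.1), (C.3) and (C.5) give
$$D(j,j)\ge bn_j.\tag{C.7}$$

Second, condition on $Y$ and put $\mathcal L(u)=\log\pi(u_{>j}\mid Y_R,Y_{\le j})$. Then
$$D(j,M)=\log\mathbb E_Ue^{\mathcal L(U)}-\mathcal L(U).$$
Reveal the $n_j$ relevant symbols of $U$ in turn. Each martingale difference of $\mathcal L(U)$ has conditional range at most $\theta$. Its conditional exponential moment is at most $e^b$. For $q=2$ this holds because it is a symmetric two-point variable, and otherwise by Hoeffding's lemma. Hence $\log\mathbb E_Ue^{\mathcal L}\le\mathbb E_U\mathcal L+bn_j$. By Azuma's inequality, with probability at least $1-Ce^{-cn}$,
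$$D(j,M)\le bn_j+\xi\qquad\text{for all }j.\tag{C.8}$$

Third, with probability at least $1-Ce^{-cn}$, the strings $U$ and $F$ differ in at most a fraction $1-1/q+\eta$ of each block. Smoothness, (C.4) and (C.5) then give
$$D(j,l+1)-D(j,l)\le|I_{l+1}|\bigl(-\log q+2h(\eta)+\theta(1-1/q+\eta)\bigr)\le0.\tag{C.9}$$

Let $\mathcal G$ be the intersection of the likely events above. On it, let $l_j$ be the least $l\ge j$ with $D(j,l)\le bn_j+\xi$, which exists by (C.8). Then
$$bn_j\le D(j,l_j)\le bn_j+\xi.$$
The lower bound follows from (C.7) if $l_j=j$, and otherwise from minimality and the bound $\xi$ on one sweep.

The route first moves from $(0,0)$ to $(0,l_0)$, and by (C.9) the values at these pairs do not increase. From $(j,l_j)$ it moves to $(j+1,\max\{l_j,j+1\})$ and then changes the second index monotonically to $l_{j+1}$. By (C.9) and $b|I_{j+1}|\le\xi$, the values at all pairs of this leg lie in $[bn_j-\xi,bn_j+2\xi]$. Since $n_j$ decreases, the value at a later pair exceeds that at an earlier pair by at most $3\xi$. This proves (C.6).

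Now classify the outcomes in $\mathcal G$ by their route and by the integers $\lfloor D/\xi\rfloor$ at its pairs. There are at most $C$ classes. In each class fix one outcome, with sequence $D^*_t$, and put
$$\psi_t=\min_{s\le t}D_s^*-\xi t/N.$$
The decrements of $\psi$ lie between $\xi/N$ and $4\Lambda_1+\xi/N$. By (C.6), $|D_t^*-\psi_t|\le6\xi$. Every outcome in the class has $|D_t-D_t^*|\le3\xi$, and $9\xi\le r/8$. ∎

### C.4 The code

Take a stack on each of $R_0,R_1,R_2$. For $\mathbf k=(k_0,k_1,k_2)$ with $r/2\le k_i\le r$, let $E_{\mathbf k}$ be the register string formed by the three stacks at these weights. Put
$$s_{\mathbf k}=\prod_is(m,k_i),\qquad\mathbf r=(r,r,r),\qquad W=Y_R-E_{\mathbf r},\qquad p=e^{-c_0m/2}.$$
Let $O_0$ accept exactly the changes inside $R_0$. Using fresh randomness, run $T[O_0]$ from $Y'_0=Y$ to obtain $Y'_1,\ldots,Y'_n$.

Given a set $\mathcal W\subset\mathbb Z_q^R$ of *codewords*, define the measure
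$$\mathbb Q=p^{-1}1\{W\in\mathcal W\}\,\mathbb P.$$
Let $\mathcal B$ be the event that some codeword other than $W$ is within distance $6r$ of $W$, or of the register of one of $Y'_0,\ldots,Y'_n$.

**Lemma 5 (Code).** *There is a set $\mathcal W$ such that $\mathbb Q(\mathcal G^c\cup\mathcal B)\le Ce^{-cn}$ and the $\mathbb Q$-law of $Y'_n$ is within $Ce^{-cn}$ of $\pi$ in $\ell^1$. In particular, the total mass of $\mathbb Q$ is within $Ce^{-cn}$ of $1$.*

*Proof.* Start $T[O_0]$ anywhere, and prescribe the string on $R_0$ after $n$ steps. Condition on the selected positions. The last update of each selected position in $R_0$ must produce the prescribed symbol, which by (3.1) has conditional probability at most $e^{-a}$. Any $j$ given positions are all missed with probability $(1-j/n)^n\le e^{-j}$. Expanding the product below, the prescribed string has probability at most
$$\mathbb E\prod_{i\in R_0}\bigl(e^{-a}+(1-e^{-a})1\{i\text{ missed}\}\bigr)\le e^{-c_0m}.$$
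By reversibility, the same bound holds for $Y_{R_0}$ given $Y'_n$. Since $E_{\mathbf r}$ is independent of $(Y,Y'_n)$,
$$\mathbb P(W=w\mid Y'_n=z)\le e^{-c_0m}\qquad\text{for all }w,z.$$

Include each string in $\mathcal W$ independently with probability $p$. Relative to $\pi$, the $\mathbb Q$-law of $Y'_n$ has density
$$p^{-1}\sum_{w\in\mathcal W}\mathbb P(W=w\mid Y'_n=z).$$
Over the choice of $\mathcal W$, this has mean $1$ and variance at most $e^{-c_0m}/p$. The expected $\ell^1$ error is therefore at most $e^{-c_0m/4}$.

The mean of $\mathbb Q(\mathcal G^c)$ is $\mathbb P(\mathcal G^c)$. By (C.2), a ball of radius $6r$ in the register has at most $e^{c_0m/4}$ points. The mean of $\mathbb Q(\mathcal B)$ is thus at most $(n+2)pe^{c_0m/4}$. Some $\mathcal W$ makes the sum of these three errors at most $Ce^{-cn}$. ∎

Fix this code from now on.

### C.5 The effect of one move

We consider two kinds of random body $X$, each with a measure $\mu$ on texts. Either $X=F_f$ and $\mu=\upsilon_f\otimes\pi_R$, where $\pi_R$ is the register marginal, or $X=X_t$ and $\mu=\mu_t$ for a fixed route. In both cases $\mu$ is $\theta$-smooth in the register, because only its $\pi$ factors depend on the register.

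For $w\in\mathcal W$ and a register string $v$ with block weights $\mathbf k$, define
$$\rho_\mu(x,w,v)=\frac{\mathbb E[\mu(x,w+E_{\mathbf r})\mid E_{\mathbf k}=v]}{p\,s_{\mathbf k}},\qquad u_\mu(x,w,v)=\frac{\rho_\mu(x,w,v)}{\pi(x,w+v)}.$$
Thus $p\rho_\mu$ is the probability that $(X,W,E_{\mathbf k})=(x,w,v)$, under $\mathbb P$ in the first case and $\bar{\mathbb P}$ in the second. For each fixed $\mathbf k$, Lemma 5 gives
$$\sum_{x,w,v}\rho_\mu(x,w,v)\le2.\tag{C.10}$$
Abbreviate $\rho_{\mu_t},u_{\mu_t}$ to $\rho_t,u_t$. When the body moves, $\mu$ is updated with it.

**Lemma 6 (Moves).**

*(a) Every register push lowers $\log u_\mu$ by an amount in $[1,C_1]$, for a constant $C_1$. A fuel push lowers it by at least $1$. A switch changes it by at most $C$, and $|\log(u_{t+1}/u_t)|\le C$ pointwise.*

*(b) Specify a register push, a register pop, a fuel push or a switch. The event that $(X,W,E_{\mathbf k})=(x,w,v)$ and that this move produces a specified neighboring text has $\mathbb Q$-measure at most $C\rho_\mu(x,w,v)/n$.*

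*(c) For each $\mathbf k$, the $\mathbb Q$-law of $W+E_{\mathbf k}$ is dominated by a $\Lambda_0$-smooth measure of mass at most $54$.*

*Proof.* (a) Consider two possible next pushes of one stack from $v$. The completions $E_{\mathbf r}$ conditioned on each can be coupled to differ in at most two positions: exchange the two pushed positions and adjust the pushed symbol. The conditional expectation in $\rho_\mu$ therefore changes by a factor within $e^{\pm2\theta}$ under a push. The value of $\pi$ changes by a factor within $e^{\pm\theta}$. So $\log u_\mu$ falls by the logarithm of the ratio in (C.1), up to an error of $3\theta$. This is at least $1$ by (C.2), and it is bounded because $k_i\ge r/2$.

The claim for fuel follows from (C.1) and (C.3). The claims for switches follow by applying Lemma 3 inside the conditional expectation.

(b) A push selects among at least $cn$ positions. For a register push, conditioning on the choice costs at most $e^{2\theta}$, by the coupling above. For a fuel push it costs nothing. Given $X$, $W$ and $E_{\mathbf k}$, a pop removes a uniform one of at least $r/2$ positions. For a switch, apply Lemma 3 inside the conditional expectation. Passing from $\bar{\mathbb P}$ to $\mathbb P$ costs at most $3^M$.

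(c) Let $v,v'$ both have weights $\mathbf k$. Some permutation of positions within blocks, together with permutations of nonzero symbols, maps $v$ to $v'$ and acts only where they differ. It preserves the law of the stacks, so it couples the two completions to differ in at most $|v-v'|$ positions. Hence, for each codeword $w$, the measure
$$v\mapsto\mathbb Q(W=w,E_{\mathbf k}=v)=\frac{\mathbb E[\pi_R(w+E_{\mathbf r})\mid E_{\mathbf k}=v]}{p\,s_{\mathbf k}}$$
satisfies Lemma 2 with $\vartheta=\theta$, $\gamma=\delta/4$ and $d=3$. Translate each envelope by $w$ and add them. ∎

## D Proof of Proposition 2

The path is drawn from $\mathbb Q$, restricted to $\mathcal G\setminus\mathcal B$ and normalized. By Lemma 5, its probabilities are at most twice the corresponding $\mathbb Q$-measures. Each outcome follows the first plan that satisfies Lemma 4(ii).

### D.1 The clock and the target level

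Put $H=\lfloor n^{2/3}\rfloor$. The weights $(k_1,k_2)$ serve as a clock, which runs in the box
$$r-2H\le k_1\le r,\qquad r-2H<k_2<r-H.$$
Give each plan its own band of at least $cH$ columns. In that band, fix a self-avoiding lattice path $\Gamma$ from the bottom row to the top row with exactly $(q+1)N$ vertices. Such a path exists because $H\ll N\ll H^2$: wind along the rows for as long as needed, then go straight up.

The weight $k_0$ regulates the density. Define
$$\Delta=-\log(p\,s_{\mathbf r}),\qquad\phi_t=\Delta+\psi_t+r/4.$$
At $\mathbf k=\mathbf r$ we have $\log u_t(X_t,W,E_{\mathbf k})=\Delta+D_t$. For $k_1,k_2\ge r-2H$, Lemmas 4(ii) and 6(a) therefore give
$$
\begin{aligned}
\log u_t(X_t,W,E_{\mathbf k})&\le\Delta+D_t+4C_1H\le\phi_t&&\text{if }k_0=r,\\
\log u_t(X_t,W,E_{\mathbf k})&\ge\Delta+D_t+r/2\ge\phi_t&&\text{if }k_0=r/2.
\end{aligned}\tag{D.1}
$$

Let $\chi(x)\in\{0,\ldots,q-1\}$ be the sum of the symbols of $x$ modulo $q$. Changing one symbol changes $\chi$.

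### D.2 The path

Switches that leave the text unchanged are not counted as steps. A vertex belongs to the stage whose move produces it, and the draft belongs to Stage 1.

**Stage 1.** With the body equal to $0$, push a new stack on the whole register to weight $r$. Call the result $E'$.

**Stage 2.** Sweep the register from $E'$ to $W+E_{\mathbf k^*}$, where $\mathbf k^*=(r/2,r-2H,r-2H)$. The switches are interleaved with fuel pushes. For each $t=0,\ldots,3m-1$, run through $i=0,\ldots,q-1$ and do the following.

- Make one fuel push.
- If $i$ is the value of $\chi$ on the register after $t$ switches, make switch $t+1$.

**Stage 3.** Make the remaining fuel pushes. Push $R_1$ until $k_1$ is the starting column of $\Gamma$. Then push $R_0$ while $\log u_0>\phi_0+C_1$.

**Stage 4.** Carry out the route. In each round $t=0,\ldots,N-1$, run through $i=0,\ldots,q$ and do the following.

- Move $(k_1,k_2)$ to the next vertex of $\Gamma$, by one push or pop.
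- If $i=\chi(X_t)$, switch the body from $X_t$ to $X_{t+1}$.
- If $i=q$, push $R_0$ while $\log u_{t+1}>\phi_{t+1}+C_1$, and pop it while $\log u_{t+1}<\phi_{t+1}-C_1$.

**Stage 5.** Push $R_2$ once. Then push $R_0$, $R_1$ and $R_2$, in that order, to weight $r$. The path ends at $Y$.

By (D.1), $k_0$ stays in $[r/2,r]$. By Lemma 6(a), each adjustment of $k_0$ in Stages 3 and 4 reduces the relevant $|\log u-\phi|$ by at least $1$. Round $t$ therefore begins with $|\log u_t-\phi_t|\le C_1$. It makes at most $q+2$ moves before adjusting again. So there is a constant $C_2$ such that, at every vertex of round $t$,
$$|\log u_t-\phi_t|\le C_2,\qquad|\log u_{t+1}-\phi_{t+1}|\le C_2.\tag{D.2}$$

### D.3 Reading the stage from the text

Let $V$ be the set of all nonfinal vertices of all possible paths.

The body has weight $0$ in Stage 1, and weight $f=qt+i+1\in[1,3qm]$ in Stage 2. From Stage 3 on, its weight exceeds $3qm$. In Stage 3 this holds by construction. Later, all blocks but at most one are read entirely from $F$, $U$ or $Y$. By Lemma 4(i), the weight is then at least $\eta n/4>3qm$.

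From Stage 3 on, the register is within distance $3r$ of $W$. Since $\mathcal B$ is excluded, the codewords that occur are more than $6r$ apart. The text therefore determines $W$, $E_{\mathbf k}$ and $\mathbf k$. The value of $k_2$ then identifies the stage.

| Value of $k_2$ | Position on the path |
|---|---|
| $k_2=r-2H$ | Stage 3 |
| $r-2H<k_2<r-H$ | Stage 4 |
| $r-H\le k_2<r$ | Stage 5 |
| $k_2=r$ | final vertex |

In particular, no final vertex lies in $V$. In Stage 4, $(k_1,k_2)$ determines the plan, $t$ and $i$. In Stages 2 and 3, $f$ is the weight of the body.

The following function on $V$ is consequently well defined:
$$
g^\circ(z)=
\begin{cases}
\dfrac1{s(3m,|z_R|)\,\pi(z)}&\text{Stage 1},\\[2ex]
\dfrac{\upsilon_f(z_I)\lambda_t(z_R)}{\pi(z)}\,e^{(\Lambda_0+\theta+1)1\{\chi(z_R)=i\}}&\text{Stage 2},\\[2ex]
u_{\upsilon_f\otimes\pi_R}(z)&\text{Stage 3},\\[1ex]
\exp\bigl(\phi_t-i\epsilon_0+\epsilon_0\omega(z)/2\bigr)&\text{Stage 4},\\[1ex]
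u_\pi(z)&\text{Stage 5}.
\end{cases}
$$

To define $\lambda_t$, take the product of the envelope of the law of $E'$ (Lemma 2) with the measure dominating the law of $W+E_{\mathbf k^*}$ (Lemma 6(c)). This product is $\Lambda_0$-smooth, has mass at most $162$, and dominates the joint $\mathbb Q$-law of the two strings. Then $\lambda_t$ is its sweep measure from Lemma 3.

In Stage 4, $\epsilon_0>0$ is a constant with $(q+1)\epsilon_0\le\psi_t-\psi_{t+1}$ for all plans and all $t$, and
$$\omega(z)=
\begin{cases}
1\{\chi(z_I)=i\},&i<q,\\
|\log u_{t+1}(z)-\phi_{t+1}|/C_2,&i=q.
\end{cases}$$
By (D.2), $\omega\in[0,1]$. Also by (D.2), $\pi g^\circ$ is within constant factors of both $\rho_t$ and $\rho_{t+1}$ throughout round $t$.

### D.4 The funnel conditions

**(F1).** We first check that $\log g^\circ$ falls by at least $c$ at each step within a stage.

- In Stage 1, use (C.1) and (C.2). In Stages 3 and 5, use Lemma 6(a).
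- In Stage 2, a switch that changes the text turns the indicator from $1$ to $0$. It raises $\log(\lambda_t/\pi)$ by at most $\Lambda_0+\theta$, so the net fall is at least $1$. A fuel push gives a fall of at least $\log\frac{1-\eta}\eta-\theta-2\Lambda_0-(\Lambda_0+\theta+1)$, which is at least $1$ by (C.3).
- In Stage 4, a clock move gives a fall of at least $\epsilon_0/2$. So does a switch that changes the text. An adjustment gives at least $\epsilon_0/(2C_2)$.

Next, $g^\circ$ grows by at most a constant factor on a step between stages.

- From Stage 1 to 2, use $\lambda_0(E')\le54/s(3m,r)$.
- From Stage 2 to 3, use $\lambda_{3m-1}\ge e^{-2\Lambda_0}\lambda_{3m}$. Since $\lambda_{3m}$ dominates the $\mathbb Q$-law of $W+E_{\mathbf k^*}$, the last vertex of Stage 2 has $g^\circ\ge e^{-2\Lambda_0}u_{\upsilon_f\otimes\pi_R}$.
- The last vertex of Stage 3 has $g^\circ\ge u_0\ge e^{\phi_0-C_1}$.
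- The last vertex of Stage 4 has $g^\circ\ge cu_N=cu_\pi$.

Multiply $g^\circ$ on Stage $j$ by $C_3^{5-j}$, for a large constant $C_3$, and call the result $g$. It satisfies (F1).

**(F2).** A step $y\to z$ determines the stage data at $y$ and the kind of move.

In Stages 1 and 2, the $\mathbb Q$-measure of visiting $y$ is at most $C\pi(y)g^\circ(y)$. In Stage 2 this uses that the register has undergone $t$ or $t+1$ switches, and that $\lambda_{t+1}\le C\lambda_t$. A specified push contributes a further factor $C/n$, by independence of the stacks under $\mathbb Q$. Lemma 3 gives the same bound for a specified switch.

In Stages 3 and 5, apply Lemma 6(b). In Stage 4, apply it to both $X_t$ and $X_{t+1}$, for the route of the plan read from $y$. Requiring that an outcome actually selects this plan only reduces the measure.

**(F3).** Stage 1 has $r+1$ register weights, and Stage 2 has $3qm$ values of $f$. Each contributes at most $C$ to $\sum\pi g$.

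Stages 3 and 5 involve at most $Cn$ values of $(f,\mathbf k)$, since there are at most $C$ plans. Each value contributes at most $C$, by (C.10).

In Stage 4, fix one of the at most $Cn$ clock positions. By (D.2), its contribution is at most
$$\frac Cp\,\bar{\mathbb E}\Bigl[1\{W\in\mathcal W\}\,\#\bigl\{k_0:|\log u_t(X_t,W,E_{\mathbf k})-\phi_t|\le C_2\bigr\}\Bigr].$$
Each push lowers $\log u_t$ by at least $1$, so the count is at most $2C_2+1$. Since $\bar{\mathbb P}(W\in\mathcal W)\le2p$, the contribution is bounded.

**(F4).** We have $u_\pi=e^\Delta$ at $\mathbf k=\mathbf r$, and a final vertex determines its codeword. Hence $\nu\le2e^\Delta\pi$.

In Stage 5, Lemma 6(a) gives $u_\pi\ge\exp(\Delta+\sum_i(r-k_i))$. By (C.10), the vertices of this stage have total $\pi$-mass at most
$$2e^{-\Delta}\sum_{\mathbf k}e^{-\sum_i(r-k_i)}\le Ce^{-\Delta}.$$
Every other vertex of $V$ precedes, on some path, a Stage 5 vertex with $k_2=r-H$. By (F1) it has $g\ge e^{\Delta+H}$. By (F3), these vertices have total mass at most $Cne^{-\Delta-H}$. Thus $\pi(V)\le Ce^{-\Delta}$, which proves (F4).

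### D.5 The release

Let $O'$ vanish on edges meeting $V$ and equal $O_0$ elsewhere.

On $\mathcal G\setminus\mathcal B$, the trajectory $Y'_0,\ldots,Y'_n$ avoids $V$. Its body is always $Y_I$, which has weight greater than $3qm$, so it could only meet Stages 3 to 5. A vertex of those stages has its register within $3r$ of a codeword, at distance less than $r$ on $R_2$. Outside $\mathcal B$, that codeword would have to be $W$. But the trajectory never changes $R_2$, where it is at distance exactly $r$ from $W$.

Under $\mathbb Q$, the trajectory is still a $T[O_0]$-chain. It can be coupled with a $T[O']$-chain from the same start until it first meets $V$. By Lemma 5, this coupling fails with measure at most $Ce^{-cn}$. The same lemma shows that the initial measure is within $Ce^{-cn}$ of $\nu$, and that the measure of $Y'_n$ is within $Ce^{-cn}$ of $\pi$. Therefore
$$\operatorname{TV}(\nu T[O']^n,\pi)\le Ce^{-cn}.\qquad∎$$
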